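# THREE CLASSES ARE THE THRESHOLD: THE WORST-CASE POOLING COST OF CE + DICE CALIBRATION ON SMALL OBJECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decisions based on a segmentation often need a probability for every voxel. Training with cross-entropy plus soft Dice distorts these probabilities. A recent closed-form map undoes the distortion if the output is stationary for the loss on the image at hand. To produce such an output, a network must gather information from the whole image, for instance through instance normalization. We ask how much. Our networks are given each voxel's true posterior, apply arbitrary voxelwise functions, and communicate only through $K$ exact spatial averages, chosen adaptively. We consider per-sample Dice, classes of comparable size, and objects that fill at most a small multiple of $\varepsilon^2$ of the patch. With one or two foreground classes, $K=O(\log^3(1/\varepsilon))$ averages suffice for the map to leave a worst-case error of $\varepsilon$ per unit of object volume. With three or more, $K=\Omega(\varepsilon^{-1/36})$ are necessary at any depth, and $O(\varepsilon^{-4})$ suffice. From five classes on, a polynomial lower bound also holds on a fixed population of images. The proofs embed arbitrary smooth landscapes in the Dice loss and show that their stationary points can be hidden from arbitrary linear measurements.

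## 1 INTRODUCTION

Medical segmentation models often separate several structures at once, such as kidney, tumor and cyst, and their outputs are read as probabilities when margins are drawn. The usual objective is cross-entropy (CE) plus soft Dice (Isensee et al., 2021), whose optimum differs from the posterior.

Anonymous (2026) computes this difference. At a stationary point of the loss, a closed-form map $\Psi_{f,D}$ sends the output to the posterior. Its parameters are the foreground fraction $f$ and the Dice $D$ of the individual image, one pair per class. The correction therefore works only if the network shifts its output by the right amount on each image. That paper argues that global statistics, such as those of instance normalization, make this possible. It confirms this on synthetic data with one foreground class, and applies the map to up to three.

However, $f$ and $D$ depend on the output that they determine. The network must solve a fixed-point problem during its forward pass, and access to global statistics does not settle how many of them this takes.

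In this work, we count them. For small objects of comparable size under per-sample Dice, the worst-case count changes abruptly with the number $C$ of foreground classes. (1.) For $C\le2$ it is polylogarithmic in $1/\varepsilon$, where $\varepsilon$ is the error left by the map. (2.) For $C\ge3$ it is polynomial in $1/\varepsilon$, whatever the depth. (3.) For $C\ge5$ a polynomial count is needed even if the network is fitted to the population on which it is tested.

The networks in these lower bounds know every voxel's posterior and have unlimited voxelwise capacity and precision. More data or longer training therefore cannot remove the error.

## 2 RELATED WORK

Mehrtash et al. (2020) and Bertels et al. (2021) document the miscalibration and volume bias of Dice training. Nordström et al. (2023) show that the one-class soft-Dice optimum thresholds the posterior at half the optimal Dice. With several classes, mean Dice is a sum of ratios. Such sums are hard to optimize globally in general (Freund & Jarre, 2001), while two ratios reduce to a one-parameter search (Konno et al., 1991). Our two-class construction adapts that idea to stationary points.

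Pfrommer et al. (2025) show experimentally that normalization layers carry information between distant positions. Lower bounds on the width of pooling are due to Wagstaff et al. (2022), Zweig & Bruna (2022) and Syed et al. (2026). They concern a single pooling step, and either universality or a specially constructed target.

Finding a stationary point in the plane takes polynomially many evaluations of the function and its gradient (Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023). We borrow the idea of hiding the solution at the end of a path, which goes back to Aldous (1983) and Hirsch et al. (1989). Those bounds do not apply here, because one spatial average can probe the whole landscape. Communication bounds for local search (Babichenko et al., 2019) allow global questions but count bits, whereas our averages are exact real numbers. We handle them with barycentric spanners (Awerbuch & Kleinberg, 2008) and with a Gaussian argument from adaptive sensing (Arias-Castro et al., 2013). Our patches realize a model of discrete choice with social interactions (Brock & Durlauf, 2002).

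The resulting bound holds for any number of pooling steps, and its target is dictated by a standard loss.

## 3 WHAT A NETWORK HAS TO COMPUTE

This section defines the model and states the results. Proofs of the propositions are in Sup. A–D.

Let $\Delta$ be the probability simplex over the classes $k=0,\dots,C$. Class $0$ is the background, $e_0$ is its vertex, and $c$ ranges over $1,\dots,C$. A *patch* is a probability measure $\mu$ on $\Delta$, the histogram of its voxels' posteriors $\eta$. An *output* is a Borel map $q:\Delta\to\Delta$.

### 3.1 The balance condition with several channels

An output attains

$$f_c=\tfrac12\int(q_c+\eta_c)\,d\mu,\qquad I_c=\int q_c\eta_c\,d\mu,\qquad D_c=I_c/f_c .$$

Its risk is $-\int\sum_k\eta_k\log q_k\,d\mu+1-\frac1C\sum_cD_c$. Write $t_c=D_c/2$ and $\phi_c=Cf_c$. The Dice term pulls a voxel towards class $k$ with strength

$$s_0=0,\qquad s_c(\eta)=(\eta_c-t_c)/\phi_c. \tag{1}$$

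At a stationary point, $y=\eta$ solves

$$y_k=q_k\,(\nu-s_k(y))\ \text{ for all }k,\qquad \textstyle\sum_ky_k=1, \tag{2}$$

with a multiplier $\nu$ at each voxel. Given $q$ and $(f,D)$, this system is linear in $(y,\nu)$. With $\alpha_c=q_c/(q_c+\phi_c)$, its unique solution is

$$y_0=\nu q_0,\qquad y_c=\alpha_c(t_c+\nu\phi_c),\qquad \nu=\frac{1-\sum_c\alpha_ct_c}{q_0+\sum_c\alpha_c\phi_c}. \tag{3}$$

This is the map $y=\Psi_{f,D}(q)$ of Anonymous (2026, Eq. 19).

### 3.2 Counting global statistics

A *network with $K$ statistics* computes, for $j=1,\dots,K$,

$$z_j=\int g_j(\eta;z_1,\dots,z_{j-1})\,d\mu(\eta),$$

and outputs $q(\eta;z_1,\dots,z_K)$. The functions $g_j$ and $q$ are arbitrary Borel functions, with $g_j$ real-valued and bounded in $\eta$. Each statistic may depend on all earlier ones, so every arrangement into layers is covered. An instance-normalized channel uses two statistics.

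Fix a balance constant $0<b\le1/(4C^2)$. A patch is *$\lambda$-small* if

$$\mu(\Delta\setminus\{e_0\})\le\lambda\qquad\text{and}\qquad\int\eta_c\,d\mu\ge b\lambda\ \text{ for every }c.$$

The *calibration error* of an output is

$$\mathcal E(q)=\frac1\lambda\int\big\|\Psi_{f,D}(q(\eta))-\eta\big\|_1\,d\mu, \tag{4}$$

where $(f,D)$ is the pair that $q$ attains. We divide by $\lambda$ because predicting background everywhere would otherwise score well. Unless stated otherwise, constants depend only on $C$ and $b$.

### 3.3 The threshold

Let $K_C(\varepsilon,\lambda)$ be the least number of statistics of a network with $\mathcal E\le\varepsilon$ on every $\lambda$-small patch.

**Theorem 1 (Three classes).** *There is $c_0>0$ such that, for $0<\varepsilon\le c_0$ and $0<\lambda\le c_0\varepsilon^2$,*

$$\boxed{K_1=O\big(\log\tfrac1\varepsilon\big),\qquad K_2=O\big(\log^3\tfrac1\varepsilon\big),\qquad c_0\,\varepsilon^{-1/36}\le K_C\le O(\varepsilon^{-4})\quad(C\ge3).}$$

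*The lower bound needs only $\lambda\le\varepsilon$.*

The patch that defeats a network in Theorem 1 depends on the network. Two more classes remove this dependence.

**Theorem 2 (One hard population).** *Let $C\ge5$. There is $c_0>0$ such that, for every $K\ge1$ and $0<\lambda\le c_0K^{-128}$, there is a distribution over $\lambda$-small patches on which every network with $K$ statistics has $\mathcal E>c_0K^{-128}$ with probability at least $3/4$.*

### 3.4 Assumptions

*Remark 1 (Setting).* Dice is computed per patch and against the posterior, a setting in which $\Psi$ is exact. We apply Eq. (3) at every voxel, whereas Anonymous (2026) leaves voxels with $\nu<0$ uncorrected. Such voxels occur neither for $C\le2$ nor on the patches of our lower bounds, since $\sum_ct_c\le1$ in both cases. The convention affects only the upper bound for $C\ge3$.

## 4 WHY TWO CLASSES ARE CHEAP

On small objects the pulls of Eq. (1) dominate CE, so a calibrated output must assign most voxels to a class whose pull is nearly the largest. The *gap* measures the shortfall:

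$$G(q)=\int\Big(\max_ks_k(\eta)-\sum_kq_k(\eta)\,s_k(\eta)\Big)\,d\mu. \tag{5}$$

**Proposition 1 (Error and gap).** *Let $\mu$ be $\lambda$-small with $\lambda\le1/4$.*

*(a) If $\mathcal E(q)\le1$ and $\sum_ct_c\le1$, then $f_c=O(\lambda)$ for all $c$, and $G(q)=O(\mathcal E(q)+\lambda)$.*

*(b) If $q(e_0)=e_0$ and $G(q)+\lambda\le\delta^2$ with $0<\delta\le1$, there is an output $q'$ with $\mathcal E(q')=O(\delta)$. It is computed voxelwise from $\eta$, $q(\eta)$, $\delta$, $\lambda$ and the pair attained by $q$.*

**Proposition 2 (Closing the gap).** *For $0<h\le1/2$, a network can find on every $\lambda$-small patch an output with $q(e_0)=e_0$ and $G(q)\le h$, together with its pair. It uses $O(\log(1/h))$ statistics if $C=1$, $O(\log^3(1/h))$ if $C=2$, and $O(h^{-2})$ for any $C$.*

One Dice ratio is quasi-concave. The sum of two becomes quasi-concave once a single direction is penalized, and binary search handles that direction. Taking $\delta$ to be a small multiple of $\varepsilon$ and $h=\delta^2/2$ proves the upper bounds of Theorem 1.

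## 5 WHAT A THIRD CLASS ADDS

**Competition can reinforce itself.** A class that wins contested voxels attains a higher Dice, which raises its threshold $t_c$. It then drops borderline voxels, so $f_c$ falls and its pull grows. We tune this feedback until, to first order, an open set of divisions of the contested voxels is in balance. With three classes these divisions have two degrees of freedom, and a small change of the histogram can draw any smooth landscape on them.

Let $\mathcal P_d(M)$ be the set of smooth $\Phi:\mathbb R^d\to\mathbb R$ for which $\Phi(\theta)+|\theta|^2/2$ vanishes outside the ball of radius $4$ and has all partial derivatives of order at most $d+1$ bounded by $M$.

**Proposition 3 (Any landscape).** *Let $2\le d\le C-1$ and $\kappa>0$. There is $c_1=c_1(C,\kappa)>0$ such that the following holds for $M\ge1$, $m=c_1/M$ and $0<\lambda\le m^4$. There is an affine map $\Phi\mapsto\mu_\Phi$ from $\mathcal P_d(M)$ to $\lambda$-small patches such that, from any output with $\mathcal E\le m^4$ on $\mu_\Phi$, a further $d+1$ statistics yield a point $\theta$ with $|\nabla\Phi(\theta)|<\kappa$.*

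Up to a known constant, a statistic of $\mu_\Phi$ is a linear functional of $\Phi$. We call the exact evaluation of any such functional a *linear query*.

**Proposition 4 (Hidden ridge).** *There are absolute constants $A,\kappa>0$ with the following property. Consider deterministic algorithms that make $K\ge1$ adaptive linear queries and return a point $\theta$. Say that one fails if $|\nabla\Phi(\theta)|\ge\kappa$.*

*(a) Every algorithm fails on some $\Phi\in\mathcal P_2(AK^9)$.*

*(b) There is a distribution on $\mathcal P_4(AK^{32})$ under which every measurable algorithm fails with probability at least $3/4$.*

*Proof of the lower bounds.* By Proposition 3, a network with $K$ statistics gives an algorithm with $K+d+1$ linear queries that succeeds whenever $\mathcal E\le m^4$.

For Theorem 1, take $d=2$ and $M=A(K+3)^9$. If $\lambda\le\varepsilon$ and the network has error at most $\varepsilon$ on all $\lambda$-small patches, Proposition 4(a) forces $\varepsilon>m^4=\Omega((K+3)^{-36})$.

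For Theorem 2, take $d=4$, $M=A(K+5)^{32}$, and the law of $\mu_\Phi$ under the distribution of Proposition 4(b). ∎

**Does a label-free pair escape the bounds?** It does not. Suppose $(f,D)$ in Eq. (4) is replaced by any self-consistent pair, obtained by substituting $\Psi_{f,D}(q)$ for $\eta$ in the whole-patch sums, as in Anonymous (2026, Eq. 8). Both lower bounds still hold (Sup. A).

**Do local convolutions help?** Consider a fixed stack of stride-one convolutions, continuous activations and stabilized instance normalizations that reads the posterior map. Approximate a hard patch by finitely many posterior values, and arrange each value in a slab. As the slabs grow, the fraction of voxels whose receptive field meets a boundary vanishes. By continuity, the statistics and the error converge to those of a network of Sec. 3.2. The hard patches are $\lambda$-small with slack, so their approximations can be taken $\lambda$-small too. The lower bound of Theorem 1 thus applies to such a stack when one set of weights serves all patch sizes.

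## 6 CONCLUSION

A closed-form calibration map is only as accurate as the network's approach to stationarity. For networks that communicate through spatial averages, the worst-case cost of this on small objects of comparable size is polylogarithmic up to two foreground classes and polynomial from three on. The cause is competition through the softmax. Independent sigmoid channels, each with its own CE + Dice loss, are separate one-class problems and keep the logarithmic cost.

### 6.1 Limitations

The exponents $1/36$ and $4$ are far apart, and we do not determine the true one. The lower bounds are asymptotic and use finely tuned patches, on which calibrated outputs have Dice close to $2/(C+1)$. They do not predict the error of a particular trained model. The upper bounds assume small objects and unrestricted voxelwise functions. Attention, receptive fields that cover the patch, and batch-pooled Dice are outside the model. Whether Theorem 2 holds for three or four classes remains open.

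# Supplementary Material

## A ERROR AND GAP

On a $\lambda$-small patch, every output has $\phi_c\ge b\lambda/2$ and $0\le t_c\le1/2$.

**Proposition 1(a).** Put $y=\Psi_{f,D}(q)$. Since $\sum_ct_c\le1$, we have $\nu\ge0$ at every voxel.

Consider first $\eta=e_0$. This atom has mass at least $1/2$, so $\|y-e_0\|_1\le2\lambda\mathcal E\le1/2$ and $\phi_c\ge q_c(e_0)/4$. Hence $\nu\ge y_0\ge1/2$, and Eq. (3) gives

$$y_c\ge\nu\,\frac{q_c\phi_c}{q_c+\phi_c}\ge\frac{q_c}{10}.$$

Thus $q_c(e_0)\le20\lambda\mathcal E$, which proves $f_c=O(\lambda)$. The atom contributes at most $\sum_cq_c(e_0)t_c/\phi_c=O(\mathcal E)$ to the gap.

At any other voxel, $s_c(y)=\alpha_c\nu-(1-\alpha_c)t_c/\phi_c\le\nu$ and $s_0\le\nu$. By Eq. (2),

$$\max_ks_k(y)-\sum_kq_ks_k(y)\le\sum_kq_k(\nu-s_k(y))=1.$$

Replacing $y$ by $\eta$ changes each pull by $O(\|y-\eta\|_1/\lambda)$. These voxels have mass at most $\lambda$, so they contribute at most $\lambda+O(\mathcal E)$. ∎

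**Proposition 1(b).** Eq. (3) can be written as

$$y_c=\alpha_ct_c+\Big(1-\sum_{c'}\alpha_{c'}t_{c'}\Big)\frac{\alpha_c\phi_c}{q_0+\sum_{c'}\alpha_{c'}\phi_{c'}}.$$

Both $\alpha_c$ and the last fraction lie in $[0,1]$, and their derivatives in each $\log\phi_{c'}$ are at most one in absolute value. So $\Psi$ is Lipschitz in $(t,\log\phi)$ for bounded $t$, uniformly in $q$.

Set $q'(e_0)=e_0$, which every pair maps to $e_0$. At any other $\eta$, put $\Lambda=\delta/\lambda$ and use the pulls $s=s(\eta)$ of $q$. Let $q'$ be the least-norm maximizer over $p\in\Delta$ of the concave function

$$\sum_k\e eta_k\log p_k+\langle s,p\rangle-\Lambda\|p-q\|_1,$$

whose first term is the negative cross-entropy $\sum_k\eta_k\log p_k$. Optimality gives a multiplier $\nu'$ and a vector $\zeta\in[-1,1]^{C+1}$ with $\langle\zeta,q'-q\rangle=\|q'-q\|_1$ such that

$$\eta_k/q'_k+s_k-\Lambda\zeta_k\le\nu',\quad\text{with equality if }q'_k>0. \tag{6}$$

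Here $0/0=0$. Multiplying by $q'_k$ yields Eq. (2) for the output $q'$, with $y=\eta$, $\nu=\nu'+\Lambda\zeta_0$, and thresholds

$$t_c+\Lambda\phi_c(\zeta_c-\zeta_0)=t_c+O(\delta).$$

The last step uses $f_c\le\lambda$. So $q'$ is mapped exactly to $\eta$ by parameters within $O(\delta)$ of those of $q$.

Averaging Eq. (6) against $q'$ and against $q$, and subtracting, gives

$$\Lambda\|q'-q\|_1\le1+\langle s,q'-q\rangle.$$

Therefore $\int\|q'-q\|_1d\mu\le(\lambda+G(q))/\Lambda\le\lambda\delta$. The parameters $(t,\log\phi)$ attained by $q'$ are thus also within $O(\delta)$ of those of $q$. The Lipschitz bound gives an error of $O(\delta)$ on a set of mass at most $\lambda$, and there is no error elsewhere. ∎

**The label-free pair.** Suppose a self-consistent pair leaves a small error $\varepsilon$. Its sums differ from $f_c$ and $I_c$ by at most $\varepsilon\lambda$, so its parameters $(t,\log\phi)$ are within $O(\varepsilon)$ of the attained ones. On the patches of Sup. C its thresholds therefore still sum to less than one.

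The proof of part (a) then applies to this pair, with different constants. Returning to the attained pair changes the pulls by $O(\varepsilon/\lambda)$, which costs $O(\varepsilon)$ on the voxels with $\eta\ne e_0$. Hence $f_c=O(\lambda)$ and $G=O(\varepsilon+\lambda)$ again. Sup. C uses calibration only through these two facts.

## B CLOSING THE GAP

This section proves Proposition 2.

**The oracle.** Measure $I_c$ and $f_c$ in units of $\lambda$. The vectors $z=(I_c,f_c)_c$ attained by outputs with $q(e_0)=e_0$ form a convex set $Z$ inside

$$\mathcal B=\{0\le I_c\le f_c,\ \ b/2\le f_c\le1\ \text{ for all }c\}.$$

A linear function of $z$ is maximized over $Z$ by a voxelwise argmax, and $2C$ statistics give the maximizing point. We call this an *oracle call*. The network can realize any convex combination of the answers by mixing their outputs.

The mean Dice $F(z)=\frac1C\sum_cI_c/f_c$ has bounded first and second derivatives on $\mathcal B$, and

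$$G(q)=\max_{z'\in Z}\langle\nabla F(z),z'-z\rangle.$$

Define the gap of any other function with such bounds in the same way. If the gap at $z$ is $g$, Taylor's theorem shows that a suitable step towards the oracle's answer gains $\Omega(g^2)$. This has two consequences:

1. Since $0\le F\le1$, a gap of at most $h$ is reached within $O(h^{-2})$ calls, as in Lacoste-Julien (2016). This settles general $C$.
2. A point whose value is within $h^2$ of the supremum has gap $O(h)$.

Below it suffices to reach gap $O(h)$, since $h$ can be rescaled.

**One class.** Maximizing $I_1-\ell f_1$ decides whether $F\ge\ell$ is attainable, and returns a witness if it is. Bisection on $\ell$ comes within $h^2$ of the supremum in $O(\log(1/h))$ calls.

**Two classes.** Put

$$r=\frac{f_1}{f_1+f_2},\qquad p=\frac{I_1}{f_1+f_2},\qquad x=\frac{I_2-I_1+3f_1}{f_1+f_2}\in[-1,4],$$

and, for $\theta\in[-1,4]$,

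$$F_\theta=2F-\frac{(x-\theta)^2}{r(1-r)}.$$

These functions have uniformly bounded derivatives on $\mathcal B$, and $F_\theta\le2$. The inequality $F_\theta\ge\ell$ is equivalent to

$$p-\ell r+rx-(3-\ell)r^2-(x-\theta)^2\ge0.$$

For $\ell\le2$ the left side is concave in $(p,r,x)$. The map $z\mapsto(p,r,x)$ is linear-fractional with a common positive denominator. Hence every set $Q=\{z\in\mathcal B:F_\theta\ge\ell\}$ is convex.

*Maximizing $F_\theta$.* We test a nonempty $Q$ by the center-of-gravity method. Start with the unit ball $U\subset\mathbb R^4$. Call the oracle in the direction $u$ of the centroid of $U$, obtaining $z$, and let $z'$ minimize $\langle u,\cdot\rangle$ on $Q$.

- If $\langle u,z-z'\rangle<0$, then $Z\cap Q$ is empty.
- If $z=z'$, we have found a common point.
- Otherwise, intersect $U$ with $\{u':\langle u',z-z'\rangle\le0\}$ and repeat.

A halfspace whose interior misses the centroid of a convex body contains at most $1-1/e$ of its volume (Grünbaum, 1960). On the other hand, if the convex hull of the answers is farther than $\xi$ from $Q$, then $U$ retains a ball of radius $\Omega(\xi)$ around half of a separating unit vector. So $O(\log(1/\xi))$ calls either certify $Z\cap Q=\emptyset$ or give a realizable point with $F_\theta\ge\ell-O(\xi)$. Bisection on $\ell$ finds a point $z_\theta$ with $F_\theta(z_\theta)\ge\sup_ZF_\theta-h^2$ in $O(\log^2(1/h))$ calls.

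*Choosing $\theta$.* Assume $1/h$ is an integer, and take the grid of spacing $h$ on $[-1,4]$. Binary search finds a local maximum of the sequence $F_\theta(z_\theta)$ with $O(\log(1/h))$ evaluations.

At this local maximum, $|x(z_\theta)-\theta|\le h$. Otherwise the neighbor $\theta'$ in the direction of $x(z_\theta)$ would satisfy

$$F_{\theta'}(z_{\theta'})\ge F_{\theta'}(z_\theta)-h^2>F_\theta(z_\theta)+3h^2.$$

Thus $\nabla F_\theta=2\nabla F+O(h)$ at $z_\theta$. Since $F_\theta$ has gap $O(h)$ there, so does $F$. The total is $O(\log^3(1/h))$ calls. ∎

## C FROM A LANDSCAPE TO A PATCH

This section proves Proposition 3. Its implicit constants depend only on $C$, and not on $M$, $\Phi$ or $\lambda$. Classes $1,\dots,d+1$ are called *competing*.

Identify $\mathbb R^d$ isometrically with the zero-sum subspace of $\mathbb R^{d+1}$, and extend functions on it to be constant along $\mathbf 1$. Put

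$$a_0=e^{-6(d+1)},\qquad\psi(a)=\log\max(a,a_0),\qquad\Theta=[\log a_0,0]^{d+1}.$$

### C.1 The contested voxels

Given offsets $\xi\in\mathbb R^{d+1}/\mathbb R\mathbf 1$, class $c$ *wins at $\theta$* if it maximizes $\xi_c+\theta_c$. Let $\pi_0$ be the law of independent standard Gumbel offsets. It has a continuous positive density, its coordinate differences are logistic, and its winning probabilities are $\operatorname{softmax}(\theta)$. Densities refer to Lebesgue measure on $d$ coordinates with the remaining one fixed. This measure does not depend on which coordinate is fixed.

Fix a smooth compactly supported $\chi$ on $\mathbb R^d$ that equals one near the projection of $\Theta$. Following the formula that recovers a random-utility density from its potential (McFadden, 1981), define the signed density

$$h_\Phi(\xi)=(-1)^d\big(\partial_1\cdots\partial_{d+1}(\chi\Phi)\big)(-\xi).$$

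To integrate it over the set where $c$ wins, fix $-\xi_c=\theta_c$. The set becomes $\{-\xi_k\ge\theta_k\text{ for all }k\ne c\}$, and $d$ integrations give $\partial_c(\chi\Phi)(\theta)$. These values sum to zero over $c$, so $h_\Phi$ has total mass zero.

The density $h_\Phi$ is $O(M)$ and is supported in a fixed compact set. Let $\delta$ be a sufficiently small constant times $1/M$. Then $\pi=\pi_0+\delta h_\Phi$ is a probability measure with $\pi\le2\pi_0$. For $\theta\in\Theta$ its winning probabilities are

$$\operatorname{softmax}(\theta)+\delta\nabla\Phi(\theta), \tag{7}$$

and the winner leads by less than $x$ with probability $O(x)$.

Finally, replace each $\xi_c$ by $\max(\xi_c-\max_k\xi_k,\ \log a_0-1)$. The offsets are now bounded and nonpositive. For $\theta\in\Theta$, this changes neither the winner nor any lead smaller than one.

### C.2 The patch

Put $\tau=1/(C+1)$ and $\sigma=\tau^2$, and measure mass in units of $\lambda/(2C^2)$. The patch has the following parts. Posterior probability that is not listed belongs to the background.

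| Part | Classes | Posterior | Mass |
|---|---|---|---|
| Core | each $c$ | $\eta_c=1$ | $\tau$ |
| Faint | each $c$ | $\eta_c=\tau/2$ | $2C-2-O(m)$ |
| Halo | each competing $c$ | $\eta_c=\tau+\sigma m\zeta$, $0\le\zeta\le1$ | $m(2+\psi'(\zeta))\,d\zeta$ |
| Contested | all competing $c$ jointly | $\eta_c=\tau+\sigma(1+m\xi_c)$ | $m\,d\pi(\xi)$ |

The rest of the patch is at $e_0$. The posteriors are valid for small $m$ because $C(\tau+\sigma)<1$.

Choose the faint masses so that $S_c=\int\eta_c\,d\mu$ equals $1-\tau$ when $\pi=\pi_0$. Then $S_c=1-\tau+O(m^2)$ for every $\Phi$. For small $m$, the listed parts have total mass below $2C^2$ and $S_c>1/2$. So the patch is $\lambda$-small, and it is affine in $\Phi$.

### C.3 What a calibrated output must do

In the new units, let $V_c=\int q_c\,d\mu+S_c$. For every real $x$,

$$(t_c-x)V_c=\int q_c(\eta_c-x)\,d\mu-xS_c. \tag{8}$$

At $x=\tau$, the core contributes at most $\tau(1-\tau)$, and the other positive contributions are $O(m)$. Hence every output has $t_c\le\tau+O(m)$ and $\sum_ct_c<1$.

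Now suppose $\mathcal E\le m^4$ and $\lambda\le m^4$. Proposition 1(a) gives $1/2\le V_c\le O(1)$ and $G=O(m^4)$. Up to a common constant factor, the pulls in the new units are

$$\tilde s_0=0,\qquad\tilde s_c=(\eta_c-t_c)/V_c.$$

By Eq. (5), the mass assigned to classes whose pull trails the largest by at least $x$ is $O(m^4/x)$. We use this in each of the following steps.

**Cores and faint voxels.** On its core, class $c$ leads by a constant, so $q_c=1-O(m^4)$ there. Hence $t_c=\Omega(1)$, and class $c$ receives only $O(m^4)$ mass from voxels with $\eta_c=0$. Eq. (8) at $x=\tau/2$ now gives

$$(t_c-\tau/2)V_c\ge\tau(1-\tau/2)-\tfrac\tau2(1-\tau)-O(m^2)=\tfrac\tau2-O(m^2).$$

So class $c$ trails the background by a constant on its faint voxels, and receives $O(m^4)$ of them. It follows that $V_c=1+O(m)$.

For competing $c$, let $a_c=\int q_c\,d\pi\in[0,1]$ be its share of the contested voxels. These shares are the $d+1$ further statistics. Eq. (8) at $x=\tau$ gives

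$$t_c=\tau+\sigma ma_c+O(m^2).$$

**Halos.** On the halo of class $c$, its pull is $\sigma m(\zeta-a_c)+O(m^2)$, and the other foreground pulls are negative. Exclude a window $|\zeta-a_c|\le O(m)$, which has mass $O(m^2)$. Outside it, class $c$ leads or trails by at least $m^2$, according to the sign of $\zeta-a_c$. It therefore receives the mass

$$m\int_{a_c}^1(2+\psi')\,d\zeta+O(m^2)=m\big(2-2a_c-\psi(a_c)\big)+O(m^2).$$

Adding $S_c$, the core and the contested share,

$$V_c=1+m\big(2-a_c-\psi(a_c)\big)+O(m^2).$$

**Contested voxels.** Put $\theta_c=\psi(a_c)$, so that $\theta\in\Theta$. The expansions of $t_c$ and $V_c$ give

$$\tilde s_c=\sigma\big(1+m(\xi_c+\theta_c-2)\big)+O(m^2).$$

The background and the non-competing classes trail by a constant, so $\sum_ca_c=1-O(m^3)$. Outside a set of $\pi$-probability $O(m)$, the winner at $\theta$ has the largest pull by at least $m^2$. The mass assigned to other classes there is $O(m^2)$, a fraction $O(m)$ of the contested part. Eq. (7) yields

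$$a=\operatorname{softmax}(\theta)+\delta\nabla\Phi(\theta)+O(m). \tag{9}$$

**Reading off the stationary point.** Suppose some $a_c<a_0$, and let $k$ maximize $a_k$. Then $a_k\ge1/(2d+2)$, so $\theta_k\ge-(d+1)$ and $\theta_k-\theta_c\ge5(d+1)$. Thus $\theta_k$ exceeds the mean of $\theta$ by at least $5$. The projection of $\theta$ lies outside the ball of radius $4$, and $\partial_k\Phi(\theta)\le-5$. Moreover,

$$\operatorname{softmax}_k(\theta)\le a_k\Big/\sum_ca_c=a_k+O(m).$$

This contradicts Eq. (9) when $m/\delta$ is small.

Hence $\theta_c=\log a_c$ for all competing $c$, and $\operatorname{softmax}(\theta)=a+O(m)$. Eq. (9) gives $|\nabla\Phi(\theta)|=O(m/\delta)=O(c_1)$, which is below $\kappa$ for small $c_1$. ∎

## D HIDING A RIDGE FROM LINEAR QUERIES

This section proves Proposition 4. By adding unused queries and enlarging $A$, we may assume that $T=K+1$ is large.

### D.1 The ridge

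Let $d\in\{2,4\}$, and write $\theta=(u,v)\in\mathbb R\times\mathbb R^{d-1}$. Fix three smooth functions:

- a nondecreasing step $\rho$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/3,\infty)$;
- the bump $\beta(z)=\exp(1-1/(1-|z|^2))$ for $|z|<1$, and $0$ elsewhere;
- the height $H(u)=4\int_{-\infty}^u\rho(x+2)\,dx$.

Then $H'(u)-u\ge1$ for $u\le3$. For $u\ge0$ we have $H'=4$ and $H\ge1$.

For an integer $n$, put

$$w=\frac1{nT},\qquad u_j=1+\frac jT,\qquad\rho_j(u)=\rho(T(u-u_j)),\qquad\omega(u)=1-(1-w)\rho(u-\tfrac12).$$

The initial landscape has a ridge that narrows to width $w$:

$$\Phi_0=-\tfrac12|\theta|^2+H(u)\,(1-\rho_0(u))\,\beta(v/\omega(u)).$$

The *nodes* are the points of $\{0,\dots,n-1\}^{d-1}$. An *edge* $e=(j,i,i')$ in layer $j\in\{1,\dots,T\}$ joins any two nodes. It carries the ridge segment

$$E_e=H(u)\,(\rho_{j-1}(u)-\rho_j(u))\,\beta\Big(\frac{v-\gamma_e(u)}w\Big),\qquad\gamma_e(u)=2w\Big[i+(i'-i)\,\rho_{j-1}\big(u-\tfrac1{2T}\big)\Big].$$

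We have $|\gamma_e|=O(1/T)$ and $|\gamma_e'|=O(1)$. The derivatives of order $k\le5$ of $E_e$ and of $\Phi_0+|\theta|^2/2$ are $O(w^{-k})$.

Consider a path with nodes $i_0=0,i_1,\dots,i_j$. Consecutive segments have the same center wherever they overlap. Adding them to $\Phi_0$ therefore gives

$$\Phi_{\rm path}=-\tfrac12|\theta|^2+H(u)\,(1-\rho_j(u))\,\beta\Big(\frac{v-\gamma(u)}{\omega(u)}\Big),$$

where $\gamma$ joins the curves $\gamma_e$ and vanishes for $u\le1$. The *end cell* of the path is

$$\{u_j\le u\le u_j+1/(3T),\ \ |v-2wi_j|<w\}.$$

Different pairs $(j,i_j)$ have disjoint end cells.

**Lemma 1 (No other stationary point).** *There is an absolute $\kappa_0>0$ such that, for large $T$, $|\nabla\Phi_{\rm path}|\ge\kappa_0$ outside the end cell.*

*Proof.* Suppose the gradient is smaller than a small constant $\kappa_0$ at such a point. Note that for $u\le1$, both terms of $\nabla_v\Phi_{\rm path}$ point towards $v=0$, so each is smaller than $\kappa_0$.

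If $u\le1/2$, this gives $|v|<\kappa_0$. Then $\partial_u\Phi_{\rm path}=-u+H'\beta(v)\ge1/2$, a contradiction.

If $u>1/2$ and the point is off the ridge or beyond its end, then $\partial_u\Phi_{\rm path}=-u$, again a contradiction.

Otherwise the point is on the ridge and $1/2<u\le u_j$. Here $H|\nabla\beta|/\omega\le2\kappa_0$. For $u\le1$ this was noted above, and for $u\ge1$ it follows from $|v|=O(1/T)\le\kappa_0$. The gradient of $\beta$ vanishes only where $\beta\in\{0,1\}$, so by compactness $\beta$ is within $1/100$ of $0$ or $1$. Since $\gamma'$ and $\omega'$ are bounded,

$$\partial_u\Phi_{\rm path}=-u+4\beta+O(\kappa_0).$$

As $1/2<u\le2$, this is below $-1/4$ or above $1$, a contradiction. ∎

### D.2 An adversary in the plane

**Lemma 2 (Masking).** *For integers $r\ge1$ and $j\ge0$, every finite family in $\mathbb R^j$ has at most $rj$ exceptional members such that each other member is a linear combination of them with coefficients in $[-1/r,1/r]$.*

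*Proof.* Remove from the family a basis of its span that has maximal volume. By Cramer's rule, every remaining vector has coefficients in $[-1,1]$ in this basis. Do this $r$ times, and average the $r$ representations. ∎

Take $d=2$, $r=A_0T$ for a large absolute integer $A_0$, and $n=16rT$.

Given queries $\ell_1,\dots,\ell_j$, represent each edge of layer $j+1$ by the vector $(\ell_1(E_e),\dots,\ell_j(E_e))$. Apply Lemma 2 separately to each family of parallel edges, that is, edges with the same $i'-i$. There are fewer than $2n$ families, so at most $2nrT$ edges are exceptional. Call a node *good* for these queries if fewer than $n/2$ of its outgoing edges in layer $j+1$ are exceptional. At most $4rT=n/4$ nodes are not good.

For a non-exceptional edge $e$, subtract from $E_e$ the combination of parallel segments given by Lemma 2. This *masked segment* is annihilated by $\ell_1,\dots,\ell_j$.

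**The strategy.** After $j$ queries, the adversary holds a function $\Phi_j$ that is consistent with all answers. It is the sum of $\Phi_0$ and the masked segments of a path of length $j$, whose last node is good for $\ell_1,\dots,\ell_j$. This holds for $j=0$, when no edge is exceptional.

When $\ell_{j+1}$ arrives, the last node has more than $n/2$ non-exceptional outgoing edges. One of them leads to a node that is good for $\ell_1,\dots,\ell_{j+1}$. The adversary adds its masked segment, which leaves the earlier answers unchanged, and answers $\ell_{j+1}$ with the new function.

After $K$ queries it adds one more masked segment. Both $\Phi_K$ and $\Phi_{K+1}$ are consistent with all answers, and their end cells are disjoint.

**The masks create no stationary points.** Every mask segment is a translate of a path segment by a nonzero multiple of $2w$. Hence

$$\Phi_j=\Phi_{\rm path}+\sum_{0<|k|<n}N_k(u)\,\beta\Big(\frac{v-\gamma(u)}w-2k\Big),$$

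where $N_k=0$ for $u\le1$ and $|N_k'|=O(T/r)=O(1/A_0)$.

For $u>1$, the open strips $|v-\gamma(u)-2wk|<w$ are disjoint, and the strip $k=0$ contains the ridge. Outside the strips with $0<|k|<n$, the gradient is that of $\Phi_{\rm path}$, and Lemma 1 applies. Inside such a strip, the derivative in the direction $(1,\gamma'(u))$ is

$$-u-\gamma'v+N_k'\beta\le-1+O(1/T)+O(1/A_0)\le-\tfrac12.$$

This direction has bounded length. So $|\nabla\Phi_j|$ exceeds an absolute constant outside the end cell, and the algorithm fails on $\Phi_K$ or on $\Phi_{K+1}$.

Each point meets $O(1)$ segments with nonzero coefficients, all at most one in absolute value. Both functions thus lie in $\mathcal P_2(M)$ with $M=O(w^{-3})=O(T^9)$. This proves part (a). ∎

### D.3 A fixed distribution in four dimensions

Take $d=4$ and $n=T^5$. There are $N=T^{15}$ nodes, and $w=T^{-6}$. Draw $i_1,\dots,i_T$ independently and uniformly. With independent standard Gaussians $g_e$, put

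$$\Phi=\Phi_{\rm path}+\varsigma\sum_eg_eE_e,\qquad\varsigma=5T/N.$$

**The noise has a small gradient.** Each point meets $O(N)$ segments. Indeed, it meets at most two layers. In each, the centers at a given $u$ are $2w((1-x)i+xi')$ for a common $x\in[0,1]$. Fixing the endpoint of smaller weight leaves $O(1)$ choices for the other.

A first derivative of the noise at a fixed point is therefore a centered Gaussian of variance

$$O(\varsigma^2Nw^{-2})=O(1/T).$$

With probability $1-o(1)$, all $|g_e|\le T$. The noise then has derivatives $O(T^2w^{-k})$ of order $k\le5$. In particular $\Phi\in\mathcal P_4(O(T^{32}))$, and the gradient of the noise is $O(T^{14})$-Lipschitz. A union bound over a grid of spacing $T^{-15}$ in the ball of radius $4$ shows that, with probability $1-o(1)$, this gradient is also at most $\kappa_0/2$ everywhere.

Call the intersection of these events $\mathcal G$. On $\mathcal G$, Lemma 1 puts every point with $|\nabla\Phi|<\kappa_0/2$ in the end cell.

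**The noise hides the path.** Up to a known constant, a query is an inner product with the coefficient vector $\mathbf 1_{\rm path}+\varsigma g$. We may orthonormalize the query vectors $\ell_1,\dots,\ell_K$ as they arrive, replacing a dependent one by a new direction. Given the path and the earlier answers, answer $j$ is then Gaussian with mean $\langle\ell_j,\mathbf 1_{\rm path}\rangle$ and variance $\varsigma^2$.

Compare this with an ideal process in which the mean of answer $j$ uses only the first $j$ edges of the path. There, $\ell_j$ is independent of $i_j,\dots,i_T$. So for each $l>j$, the path's edge $e_l$ is uniform among the $N^2$ edges of its layer and independent of $\ell_j$. By Cauchy–Schwarz and $|\ell_j|=1$,

$$\mathbb E_{\rm ideal}\Big(\sum_{l>j}\ell_j(e_l)\Big)^2\le T\sum_{l>j}\mathbb E_{\rm ideal}\,\ell_j(e_l)^2\le\frac T{N^2}.$$

For the joint laws of the path and the answers, the chain rule gives

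$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac{KT}{2\varsigma^2N^2}\le\frac1{50}.$$

By Pinsker's inequality, their total variation distance is at most $1/10$.

In the ideal process, $i_T$ is independent of all $K=T-1$ answers, so the returned point lies in the end cell with probability at most $1/N$. In the real process this probability is at most $1/N+1/10$. Conditioned on $\mathcal G$, the algorithm therefore fails with probability at least $3/4$, for large $T$ and any $\kappa\le\kappa_0/2$. The conditional distribution does not depend on the algorithm, which proves part (b). ∎
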